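# AN ELEMENTARY VIEW OF COMPRESSED LEARNING, BAG-OF-n-GRAMS, AND LSTMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-memory LSTM over random word vectors can match, up to small error, every linear classifier over n-gram counts. Arora, Khodak, Saunshi and Vodrahalli (2018) proved this by importing two substantial results: the restricted isometry theorem for bounded orthonormal systems, and a fast-rate bound for regularized objectives. We give a short, self-contained proof that needs neither. Pairwise near-orthogonality of the n-gram vectors is enough, and the learning guarantee follows from a chain of three inequalities. Both the random embedding and the random sample are controlled by one elementary estimate on sums of random signs. The proof covers the same LSTM, learner, error rate and success probability. It also gives explicit constants and removes the document length from the required embedding dimension.

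## 1 INTRODUCTION

A document can be represented by a long, sparse vector of n-gram counts, or by the short, dense state of an LSTM (Hochreiter & Schmidhuber, 1997) that has read it. The main theorem of Arora et al. (2018, Theorem 4.1) says that little need be lost by choosing the second. For a suitable LSTM with random word vectors, regularized logistic regression on the final state competes with the best linear classifier on the counts.

How much machinery does this fact require? The original proof first establishes the restricted isometry property (RIP) for the map from counts to states. It does so through a theorem of Foucart & Rauhut (2013, Chapter 12), which rests on chaining, covering number estimates and concentration for suprema of empirical processes. The proof then passes through three auxiliary classifiers and twice invokes the fast-rate theorem of Sridharan et al. (2008), which rests on localized Rademacher complexities.

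This paper shows that the theorem follows from weaker statements, each short enough to prove in full. Our results are as follows:

1. We replace RIP by a union bound over pairs of n-grams (Lemma 4.1). The normalization in the theorem bounds the $\ell_1$-norm of each block of counts, so nearly orthogonal columns already preserve inner products between documents.
2. We prove the learning bound without auxiliary classifiers or fast rates (Theorem 4.2). The two representations are compared on the training sample, and the regularizer absorbs the gap between training and test loss.
3. Together these give the theorem for $d\ge \frac{8}{\varepsilon^2}\log\frac{nV_n^{\max}}{\gamma}$ (Theorem 4.1). The original requirement, for documents of length at most $T$, is $d=\tilde\Omega\big(\frac{T}{\varepsilon^2}\log\frac{nV_n^{\max}}{\gamma}\big)$.

We take for granted only basic convexity, Markov's inequality and one Gaussian integral.

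## 2 RELATED WORK

The embeddings, the LSTM construction and the theorem are due to Arora et al. (2018), who build on the compressed learning analysis of Calderbank et al. (2009). Kasiviswanathan & Rudelson (2019) reuse their learning theorem in its RIP form. We know of no earlier proof of the LSTM theorem that avoids RIP.

The individual techniques below all have precedents. Kabán (2015) derives bounds for compressive classifiers from the preservation of dot products. Thomas et al. (2021) show that incoherent random codewords approximately preserve the sizes of set intersections, and Lemma 4.1 is that calculation applied to products of word vectors. Lemma B.1 is a weak duality argument. Related comparisons appear for perturbed kernels in Hsieh et al. (2014) and Wu et al. (2018), and for sketched classifiers in Tai et al. (2018).

Lemma B.2 uses a negative quadratic term inside a supremum, in the spirit of Liang et al. (2015). As in Lecué & Rigollet (2014) and Kanade et al. (2022), symmetrization and contraction are applied to an exponential moment. The contraction step is a version of Ledoux & Talagrand (1991, Theorem 4.12), and Lemma A.1 is the classical moment comparison behind Khintchine's inequality; we prove both. Our contribution is to show that these elementary tools suffice for the whole theorem.

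## 3 DOCUMENT REPRESENTATIONS

We first recall the setting of Arora et al. (2018). A *$k$-cooccurrence* is a $k$-gram with its word order forgotten. The vocabulary contains $V_k$ of them, and $V_n^{\max}=\max_{k\le n}V_k$. Square brackets denote concatenation, $\odot$ the entrywise product, and $\|\cdot\|$ the Euclidean norm.

### 3.1 The Count Vector

Fix a scale $c>0$. The *Bag-of-n-Cooccurrences* (BonC) vector of a document $a_1,\dots,a_\tau$ is

$$x=[x^{(1)},\dots,x^{(n)}],\qquad x^{(k)}=c\sum_{t=k}^{\tau}e_{\{a_{t-k+1},\dots,a_t\}}\in\mathbb R^{V_k},\tag{1}$$

where $e_g$ is the standard basis vector indexed by $g$.

### 3.2 The Low-Dimensional Embedding

Give each word $a$ a vector $v_a\in\mathbb R^d$, and each $k$-cooccurrence $g$ the vector

$$\tilde v_g=d^{(k-1)/2}\bigodot_{a\in g}v_a.\tag{2}$$

Let $A_k\in\mathbb R^{d\times V_k}$ have these columns, and let $A$ be block diagonal with blocks $A_1,\dots,A_n$. The *distributed cooccurrence* (DisC) embedding of the document is $Ax\in\mathbb R^{nd}$.

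### 3.3 The LSTM

In the model of Arora et al. (2018), an LSTM starts from $h_0=\mathbf 0$ and updates its state by

$$h_t=F_t\odot h_{t-1}+I_t\odot G_t.\tag{3}$$

The forget gate $F_t$, input gate $I_t$ and input function $G_t$ are each obtained by applying an entrywise activation to an affine function of $(v_{a_t},h_{t-1})$. As in their construction, our activations are the identity. The *memory* is the dimension of $h_t$, and the *representation* of a document is the final state.

**Proposition 3.1** (Arora et al., 2018)**.** *There is an LSTM of memory $(2n-1)d$ that, after reading any document followed by an end token with vector $\mathbf 0$, has state $[Ax,\mathbf 0]$.*

*Proof.* Split the state into blocks $[s_1,\dots,s_n,p_1,\dots,p_{n-1}]$ of length $d$, and let $p_0$ be the constant all-ones vector. On input $v$, update all blocks simultaneously by

$$s_k\leftarrow s_k+p_{k-1}\odot cv,\qquad p_k\leftarrow p_{k-1}\odot\sqrt d\,v.$$

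This has the form (3), with forget gate $\mathbf 1$ or $\mathbf 0$, input gate $p_{k-1}$, and input function $cv$ or $\sqrt d\,v$. By induction, after $t$ words $p_k$ equals $d^{k/2}v_{a_{t-k+1}}\odot\cdots\odot v_{a_t}$ if $t\ge k$, and $\mathbf 0$ otherwise. So step $t$ adds $c\,\tilde v_{\{a_{t-k+1},\dots,a_t\}}$ to $s_k$ if $t\ge k$, and nothing otherwise. The end token clears $p_1,\dots,p_{n-1}$ and leaves $s_k=A_kx^{(k)}$. □

## 4 COMPRESSED LEARNING WITHOUT RESTRICTED ISOMETRY

We keep the two assumptions of the original theorem:

1. Documents have length at most $T$, and the scale is $c=1/(T\sqrt n)$.
2. The words within any one cooccurrence are distinct.

For a loss $\ell$, a distribution $\mathcal D$ of labeled vectors, and a sample $S=\{(x_i,y_i)\}_{i=1}^m$, write

$$\ell_{\mathcal D}(w)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(\langle w,x\rangle,y),\qquad \ell_S(w)=\frac1m\sum_{i=1}^m\ell(\langle w,x_i\rangle,y_i).$$

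Define $\ell^A_{\mathcal D}$ and $\ell^A_S$ in the same way with $Ax$ in place of $x$. The learned classifier is

$$\hat w=\arg\min_u\ \ell_S^A(u)+\lambda\|u\|^2,\tag{4}$$

where $\lambda=\infty$ means $\hat w=\mathbf 0$. The zero padding in Proposition 3.1 would receive zero weight, so (4) is exactly regularized learning on the LSTM representations.

**Theorem 4.1.** *Let $\ell(s,y)=\log(1+e^{-ys})$ with $y\in\{\pm1\}$. Let $\varepsilon>0$, $\gamma\in(0,1)$, $\delta\in(0,\frac12]$ and*

$$d\ge\frac{8}{\varepsilon^2}\log\frac{nV_n^{\max}}{\gamma}.$$

*Initialize the $\mathcal O(nd)$-memory LSTM of Proposition 3.1 with independent word vectors uniform on $\{\pm1/\sqrt d\}^d$. With probability at least $1-\gamma$ over these vectors, the following holds for every distribution $\mathcal D$ of labeled BonC vectors satisfying assumptions 1 and 2, and every linear classifier $w_0$. For a coefficient $\lambda$ depending only on $\varepsilon,\delta,m,\|w_0\|$, with probability at least $1-2\delta$ over $S\sim\mathcal D^m$,*

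$$\ell^A_{\mathcal D}(\hat w)\le\ell_{\mathcal D}(w_0)+\|w_0\|\sqrt{2\varepsilon+\frac{96}{m}\log\frac1\delta}.\tag{5}$$

The sample is independent of the word vectors, so (5) holds with probability at least $(1-\gamma)(1-2\delta)$. Taking $w_0$ to be the minimizer of $\ell_{\mathcal D}$ gives the original theorem. The scaling of $x$, and hence the meaning of $\|w_0\|$, is unchanged.

### 4.1 Inner Products and Learning

The learning argument uses only the following property of $A$.

**Definition 4.1.** *A matrix $A$ is $\varepsilon$-faithful on $\mathcal X\subset\mathbb R^N$ if for all $x,x'\in\mathcal X$,*

$$\|x\|\le1,\qquad\|Ax\|\le1,\qquad|\langle Ax,Ax'\rangle-\langle x,x'\rangle|\le\varepsilon.$$

**Theorem 4.2.** *Let $\ell$ be convex and 1-Lipschitz in its first argument, let $A$ be $\varepsilon$-faithful on $\mathcal X\subset\mathbb R^N$, and let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$. Given $w_0\in\mathbb R^N$ and $\delta\in(0,\frac12]$, set*

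$$\eta=\frac6m\log\frac1\delta,\qquad\lambda=\frac{\sqrt{\varepsilon/8+\eta}}{\|w_0\|}.$$

*Then the classifier (4) satisfies (5) with probability at least $1-2\delta$ over $S\sim\mathcal D^m$.*

The proof is the chain

$$\begin{aligned}\ell^A_{\mathcal D}(\hat w)&\le\ell^A_S(\hat w)+\lambda\|\hat w\|^2+\frac{\eta}{\lambda}\\&\le\ell_S(w_0)+\lambda\|w_0\|^2+\frac{\varepsilon/4+\eta}{\lambda}\\&\le\ell_{\mathcal D}(w_0)+2\lambda\|w_0\|^2+\frac{\varepsilon/4+2\eta}{\lambda},\end{aligned}\tag{6}$$

which is justified in Appendix B. The middle step is deterministic and comes from the optimality condition for $\hat w$. The outer steps are two uses of a single deviation bound.

Theorem 4.2 also recovers the general compressed learning bound of Arora et al. (2018, Theorem 4.2). There the loss is $L$-Lipschitz, the set $\mathcal X$ contains $\mathbf 0$ and has norms at most $R$, and $A$ preserves distances in $\mathcal X$ up to a factor $1\pm\varepsilon$ with $\varepsilon\le1$. The squared norms of $x$, $x'$ and $x-x'$ then have relative error at most $3\varepsilon$, so by polarization inner products change by at most $9\varepsilon R^2$. Hence $A$ is $(9\varepsilon/4)$-faithful on $\mathcal X/(2R)$. Applying Theorem 4.2 to $\ell/L$ and $2Rw_0$ gives their excess loss $\mathcal O\big(LR\|w_0\|\sqrt{\varepsilon+\frac1m\log\frac1\delta}\big)$.

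### 4.2 Proof of the Main Theorem

It remains to check that the DisC matrix is faithful. Appendix C does this by a union bound over pairs of columns.

**Lemma 4.1.** *In the setting of Theorem 4.1, with probability at least $1-\gamma$ the matrix $A$ is $\varepsilon$-faithful on the set of all BonC vectors satisfying assumptions 1 and 2.*

*Proof of Theorem 4.1.* By Proposition 3.1, the LSTM represents each document by $Ax$, up to zero padding. Fix word vectors for which the conclusion of Lemma 4.1 holds; this event does not involve $\mathcal D$ or $w_0$. The logistic loss is convex and 1-Lipschitz, so Theorem 4.2 gives (5). □

## 5 CONCLUSION

We have derived the comparison between LSTMs and n-gram classifiers from pairwise near-orthogonality, one optimality condition and one deviation bound. We have not reproved that the DisC matrix satisfies RIP. That result of Arora et al. (2018) controls relative rather than additive error, and it guarantees that the counts can be recovered from the embedding. The classification theorem does not need it, and holds at a dimension smaller by a factor of order at least $T$.

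## A SUMS OF RANDOM SIGNS

Throughout the appendices, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

**Lemma A.1.** *If $\|x_1\|,\dots,\|x_m\|\le1$, then $\mathbb E\exp\big(\|\sum_i\sigma_ix_i\|^2/(4m)\big)\le\sqrt2$.*

*Proof.* Let $\xi,\xi_1,\dots,\xi_m$ be independent standard Gaussians. Every monomial in the $\sigma_i$ has mean 0 or 1, and this is at most the mean of the same monomial in the $\xi_i$. Since $|\langle x_i,x_j\rangle|\le1$, expanding gives, for each integer $r\ge0$,

$$\mathbb E\Big(\sum_{i,j}\sigma_i\sigma_j\langle x_i,x_j\rangle\Big)^r\le\mathbb E\Big(\sum_{i,j}\xi_i\xi_j\Big)^r=\mathbb E\,(m\xi^2)^r.$$

Divide by $(4m)^r\,r!$ and sum over $r$. The right side becomes $\mathbb E\,e^{\xi^2/4}=\sqrt2$. □

## B PROOF OF THEOREM 4.2

**Lemma B.1.** *In the setting of Theorem 4.2, for every sample $S$, every $\lambda\in(0,\infty)$ and every $w\in\mathbb R^N$, the classifier (4) satisfies*

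$$\ell^A_S(\hat w)+\lambda\|\hat w\|^2\le\ell_S(w)+\lambda\|w\|^2+\frac{\varepsilon}{4\lambda}.$$

*Proof.* The optimality condition for (4) reads

$$Ap=-2\lambda\hat w,\qquad\text{where }p=\frac1m\sum_i\alpha_ix_i$$

and $\alpha_i\in[-1,1]$ is the derivative (in general, a suitable subgradient) of $\ell(\cdot,y_i)$ at $\langle\hat w,Ax_i\rangle$. By faithfulness,

$$\|p\|^2-\|Ap\|^2=\frac1{m^2}\sum_{i,j}\alpha_i\alpha_j\big(\langle x_i,x_j\rangle-\langle Ax_i,Ax_j\rangle\big)\le\varepsilon,$$

so $\|p\|^2\le4\lambda^2\|\hat w\|^2+\varepsilon$. Each $\ell(\cdot,y_i)$ lies above its tangent line of slope $\alpha_i$. Using this and then $\|2\lambda w+p\|^2\ge0$, we get

$$\begin{aligned}\ell_S(w)-\ell_S^A(\hat w)&\ge\langle w,p\rangle-\langle\hat w,Ap\rangle\\&\ge-\lambda\|w\|^2-\frac{\|p\|^2}{4\lambda}+2\lambda\|\hat w\|^2\\&\ge-\lambda\|w\|^2-\frac{\varepsilon}{4\lambda}+\lambda\|\hat w\|^2.\qquad\square\end{aligned}$$

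**Lemma B.2.** *Let $\ell$ be 1-Lipschitz in its first argument, not necessarily convex, with $\ell(0,y)=0$. Suppose $\|x\|\le1$ under $\mathcal D$. Let $\lambda\in(0,\infty)$, $\delta\in(0,\frac12]$ and $\eta=\frac6m\log\frac1\delta$. Then with probability at least $1-\delta$ over $S\sim\mathcal D^m$,*

$$Z:=\sup_w\big(\ell_{\mathcal D}(w)-\ell_S(w)-\lambda\|w\|^2\big)\le\frac\eta\lambda.$$

*Proof.* Define

$$f_i(w)=\tfrac\lambda2\,\ell(\langle w,x_i\rangle,y_i),\qquad g_i(w)=\tfrac\lambda2\langle w,x_i\rangle,\qquad\Phi(f)=\sup_w\exp\Big(f(w)-m\big\|\tfrac\lambda2w\big\|^2\Big).$$

The functional $\Phi$ is convex, being a supremum of convex functionals. We apply it only to Lipschitz functions, so all suprema are finite and may be taken over rational $w$.

*Symmetrization.* Define $f_i'$ from an independent copy of $S$. Then

$$\begin{aligned}\mathbb E\,e^{m\lambda Z/4}=\mathbb E\,\Phi\Big(\tfrac12\sum_i(\mathbb Ef_i'-f_i)\Big)&\le\mathbb E\,\Phi\Big(\tfrac12\sum_i(f_i'-f_i)\Big)\\&=\mathbb E\,\Phi\Big(\tfrac12\sum_i\sigma_i(f_i'-f_i)\Big)\le\mathbb E\,\Phi\Big(\sum_i\sigma_if_i\Big).\end{aligned}$$

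The first inequality is Jensen's. The next equality holds because swapping $f_i$ with $f_i'$ preserves the joint law. The last step uses convexity and the fact that $\sum_i\sigma_if_i'$ and $-\sum_i\sigma_if_i$ both have the law of $\sum_i\sigma_if_i$.

*Contraction.* We replace each $f_i$ by $g_i$, one index at a time, and show that the last expectation never decreases. Condition on everything except $\sigma_i$. Let $h(w)$ collect all the other terms in the exponent, including the quadratic one, and put

$$P_\pm=\sup(h\pm f_i),\qquad Q_\pm=\sup(h\pm g_i),\qquad M=\max(Q_+,Q_-)=\sup(h+|g_i|).$$

Since $|f_i|\le|g_i|$, we have $P_\pm\le M$. Since $|f_i(w)-f_i(w')|\le|g_i(w)-g_i(w')|$, we also have

$$P_++P_-\le\sup_{w,w'}\big(h(w)+h(w')+|g_i(w)-g_i(w')|\big)=Q_++Q_-,$$

where symmetry in $w,w'$ lets us drop the absolute value. Expanding $(e^M-e^{P_+})(e^M-e^{P_-})\ge0$ now gives

$$e^{P_+}+e^{P_-}\le e^M+e^{P_++P_--M}\le e^M+e^{Q_++Q_--M}=e^{Q_+}+e^{Q_-}.$$

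The two ends are twice the conditional expectations before and after the replacement.

*Conclusion.* After all the replacements, substitute $u=\lambda w/2$, complete the square, and apply Lemma A.1 conditionally on $S$:

$$\mathbb E\,e^{m\lambda Z/4}\le\mathbb E\sup_u\exp\Big(\big\langle u,\sum_i\sigma_ix_i\big\rangle-m\|u\|^2\Big)=\mathbb E\exp\frac{\|\sum_i\sigma_ix_i\|^2}{4m}\le\sqrt2.$$

By Markov's inequality, $\Pr(Z>\eta/\lambda)\le\sqrt2\,e^{-m\eta/4}=\sqrt2\,\delta^{3/2}\le\delta$. □

*Proof of Theorem 4.2.* If $w_0=\mathbf 0$, then $\hat w=\mathbf 0$ and (5) is an equality, so assume $w_0\ne\mathbf 0$. Subtracting $\ell(0,y)$ from the loss changes neither $\hat w$ nor $\ell_{\mathcal D}^A(\hat w)-\ell_{\mathcal D}(w_0)$, so assume also that $\ell(0,y)=0$.

The first inequality of (6) is Lemma B.2 for the data $(Ax,y)$. The second is Lemma B.1 with $w=w_0$. The third is Lemma B.2 for the data $(x,y)$ and the loss $-\ell$. All three hold together with probability at least $1-2\delta$. For the stated $\lambda$,

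$$2\lambda\|w_0\|^2+\frac{\varepsilon/4+2\eta}{\lambda}=4\|w_0\|\sqrt{\varepsilon/8+\eta}=\|w_0\|\sqrt{2\varepsilon+\frac{96}m\log\frac1\delta}.\qquad\square$$

## C PROOF OF LEMMA 4.1

By (2), every column $\tilde v_g$ has entries $\pm1/\sqrt d$ and so is a unit vector. By assumption 2, distinct $k$-cooccurrences $g,g'$ are distinct sets, so their symmetric difference $g\triangle g'$ is nonempty. Therefore

$$\langle\tilde v_g,\tilde v_{g'}\rangle=\frac1d\sum_{j=1}^d\ \prod_{a\in g\triangle g'}\big(\sqrt d\,v_{a,j}\big)$$

is an average of $d$ independent uniform signs. Lemma A.1 in dimension one and Markov's inequality give

$$\Pr\big(|\langle\tilde v_g,\tilde v_{g'}\rangle|>\varepsilon\big)\le\sqrt2\,e^{-d\varepsilon^2/4}\le\sqrt2\Big(\frac{\gamma}{nV_n^{\max}}\Big)^2.$$

Over all $k\le n$ there are at most $n(V_n^{\max})^2/2$ such pairs. So with probability at least $1-\gamma$, every entry of every matrix $A_k^\top A_k-I$ has absolute value at most $\varepsilon$.

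By assumption 1, each block of a BonC vector satisfies $\|x^{(k)}\|_1\le cT=1/\sqrt n$. On the event above, any two BonC vectors therefore satisfy

$$|\langle Ax,Ax'\rangle-\langle x,x'\rangle|=\Big|\sum_{k=1}^n\big\langle x^{(k)},(A_k^\top A_k-I)\,x'^{(k)}\big\rangle\Big|\le\varepsilon\sum_{k=1}^n\|x^{(k)}\|_1\|x'^{(k)}\|_1\le\varepsilon.$$

Finally, the columns are unit vectors, so the triangle inequality bounds both $\|x\|^2$ and $\|Ax\|^2$ by $\sum_k\|x^{(k)}\|_1^2\le1$. □
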